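# Blocked Collaborative Bandits Beyond Clusters: Square-Root Regret Fails at Logarithmic Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study collaborative bandits with $M$ users, $N$ items and $T$ rounds, in which no user may receive an item more than $B$ times. Pal, Suggala, Shanmugam and Jain obtained per-user regret $\widetilde O(\sqrt{T(1+N/M)})$ for $B=\Theta(\log T)$, when the users form a constant number of clusters and the reward matrix satisfies regularity conditions. We show that this rate cannot be extended to all low-rank matrices with polynomial dependence on the rank.

Suppose that the noise is Gaussian, $T/B$ is at least polylogarithmic in $T$, and $r$ lies between a large constant and a small multiple of $\log(T/B)$. For a suitable $M=N\le T^2$, every algorithm has regret at least $e^{\Omega(r)}\sqrt T/\log^{5/4}T$ on some bounded matrix of rank at most $r$. In particular, for $B\le T^{0.99}$, rank $O(\log T)$ forces regret $T^{1/2+c}$ for a very small absolute constant $c>0$.

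We also give an algorithm, not computationally efficient, with regret $\mathrm{poly}(r,\log MNT)\,(\sqrt T+(T^2NB/M)^{1/3})$. It handles every bounded rank-$r$ matrix under i.i.d. sub-Gaussian noise, allows $B=1$, and needs no incoherence or condition number assumption. Its dependence on $T$ is optimal when $M\ge NB\sqrt T$.

## 1 Introduction

A recommendation system learns about its users from the items it shows them. For films and books, it can show each item to a user only a few times. It must then learn a user's opinion of an item from other users. Bresler, Chen and Shah [7] formalized this problem for users who fall into latent clusters.

Pal, Suggala, Shanmugam and Jain [17] named the problem *blocked collaborative bandits*. Their algorithm B-LATTICE has per-user regret $\widetilde O(\sqrt{T(1+N/M)})$ with budget $B=\Theta(\log T)$. It assumes a constant number of balanced clusters, incoherence, bounded condition number and a subset convexity condition. The same rate is optimal without a budget [16], which suggests that blocking costs essentially nothing.

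Clusters are a special case of the usual model of collaborative filtering, a reward matrix of low rank. In that model, explore-then-commit has regret of order $T^{2/3}$ for incoherent, well-conditioned matrices [10, 17]. Jain and Pal [10] reached $\sqrt T$ at rank one with repetitions allowed, and asked about higher rank. A rank-$r$ matrix has about $r(M+N)$ parameters, so one might expect the regret under blocking to be at most

$$\mathrm{poly}(r,\log MNT)\,\sqrt{T(1+N/M)}.\tag{1}$$

| Paper | Setting | Per-user regret |
|---|---|---|
| Lu and Zhang [15] | No budget, clusters, random arrivals | $\widetilde O(\sqrt{T(1+N/M)})$ |
| Pal et al. [17] | $B=\Theta(\log T)$, clusters, regularity conditions | $\widetilde O(\sqrt{T(1+N/M)})$ |
| Pal et al. [17] | $B=1$, incoherent, well-conditioned | $\widetilde O(T^{2/3}(1+N/M)^{1/3})$ |
| **Theorem 1** | $B\le T^{0.99}$, rank $O(\log T)$, suitable $M=N$ | $\Omega(T^{1/2+c})$ |
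| **Theorem 2** | Any $B$, any bounded rank-$r$ matrix | $\widetilde O(\sqrt T+(T^2NB/M)^{1/3})$ |

*Table 1. Here $\widetilde O$ hides logarithms and polynomial factors in the rank or the number of clusters.*

**This Work.** We prove that (1) is false. For a suitable $M=N$, the regret must grow exponentially in the rank, up to rank of order $\log(T/B)$ (Theorem 1). This holds for computationally unbounded algorithms and known Gaussian noise. It covers both $B=1$ and $B=\Theta(\log T)$.

We also prove an upper bound that assumes only low rank, bounded means and i.i.d. sub-Gaussian noise (Theorem 2). It attains (1) when $M\ge NB\sqrt T$. So the factor multiplying $\sqrt T$ can be exponential in the rank when users and items are equally numerous, and is polynomial when users are plentiful.

**Techniques.** In the lower bound, users come in blocks. A known low-rank penalty makes each item free for exponentially many blocks and costly for the others. A hidden rank-one term links certain *active* blocks to certain *heavy* items, and each heavy item is free for just one active block. Random signs erase the average rating of a heavy item, and the budget limits what its variance can reveal. An expansion property prevents even one block from guessing where its heavy items lie. To handle adaptive algorithms, we show that deleting a few heavy items barely lowers the likelihood.

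In the upper bound, a small sample of users learns item features. Ratings of a few *anchor* items give a weak measurement of each user. These measurements identify further anchors, which strengthen the measurement. A determinant bounds the number of such improvements.

**Other Related Work.**

*No repetition.* Ariu et al. [3] and Karzand and Bresler [12] study user and item clusters with $B=1$.

*No budget.* Lee et al. [14] and Lu and Zhang [15] treat clusters without incoherence. Baby and Pal [5] treat low rank under a separability assumption. Jedra et al. [11] learn subspaces and reduce to misspecified linear bandits, a plan that we also follow. Krishnamurthy and Singh [13] use adaptive sampling to weaken incoherence assumptions in matrix completion.

*Tools.* Our construction is inspired by graphs with many large induced matchings [18, 8, 2]. Lemma 5 is a version of the planting trick [1]. Our algorithm uses barycentric spanners [4], exhaustive sparse PCA [6], and the log-determinant barrier of Foster et al. [9].

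## 2 Problem Setting and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $X^j$ for column $j$ of a matrix $X$. For a vector $x$, $\|x\|_{(n)}$ is the Euclidean norm of its $n$ entries of largest magnitude. The letter $C$ denotes absolute constants whose value may change.

**Problem Setting.** An unknown matrix $P\in[-1,1]^{M\times N}$ has rank at most $r$. In round $t$, every user $u$ receives an item $j_u(t)$, and the algorithm observes $P_{u,j_u(t)}$ plus noise. The noise variables are i.i.d., centered and sub-Gaussian with variance proxy 1. Each user may receive each item at most $B$ times.

We assume that $H=T/B$ is an integer and $H\le N$. As in [17], the $H$ best items of user $u$ form its *golden* set $\mathcal G_u$, and

$$\mathsf{Reg}(T)=\frac1M\sum_u\Big(B\sum_{j\in\mathcal G_u}P_{uj}-\mathbb E\sum_{t\le T}P_{u,j_u(t)}\Big).$$

Each user's contribution is nonnegative on every sample path. The algorithm knows $M,N,T,B$ and $r$.

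## 3 Main Results

**Theorem 1 (Lower bound).** There are absolute constants $C,c>0$ with the following property. Let $T\ge3$, $H=T/B\ge(C\log T)^C$ and $C\le r\le c\log H$. Then there is $N\in[H^{1.9},H^2]$ such that, with $M=N$ and standard Gaussian noise, every algorithm has

$$\mathsf{Reg}(T)\ge\frac{c\,e^{cr}\sqrt T}{\log^{5/4}T}$$

on some $P\in[-1,1]^{N\times N}$ of rank at most $r$.

Taking $r=\lfloor c\log H\rfloor$ gives regret $T^{1/2+c'}$ for all large $T$ and all $B\le T^{0.99}$. This rules out (1).

**Remark 1.** The hard matrices have polynomially many distinct rows, so there is no conflict with [17]. The theorem says nothing about $B=T$, and it does not improve on $\sqrt T$ at constant rank.

**Theorem 2 (Upper bound).** For all $M,N,T,B,r$ and every instance in Section 2, the algorithm ANCHOR has

$$\mathsf{Reg}(T)\le\big(Cr\log(3MNT)\big)^C\Big(\sqrt T+\big(T^2NB/M\big)^{1/3}\Big).$$

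**Remark 2.** For $M\ge NB\sqrt T$ the second term is at most the first. The first is necessary whenever $N\ge2H$, even at rank one. To see this, give user $u$ mean $b_u/(4\sqrt T)$ on half of the items and its negative on the rest, with independent random signs $b_u$. Under Gaussian noise, flipping $b_u$ changes the law of the history by at most $1/4$ in total variation. Hence a constant fraction of that user's recommendations have the wrong sign.

## 4 ANCHOR Algorithm

We first replace every item by $B$ copies, which preserves the rank and the regret. In this section and Appendix B, we therefore take $B=1$ and let $N\ge T$ denote the number of copies. We also add an independent $\mathcal N(0,1)$ variable to each observation. The noise then has an unknown variance $\sigma^2\in[1,2]$.

Each entry is observed at most once, so we may regard the noisy matrix as drawn in advance. An idle user receives its lowest-numbered unblocked item, and the observation is stored unread. To *query* an entry, we recommend it or read its stored value. Put

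$$\ell=\log(3MN),\qquad S=\lceil200r\ell^2\rceil,\qquad K=\lceil C_1r^2\ell^3\rceil,\qquad m=\lceil(M^2N/T)^{1/3}\rceil,$$

where $C_1$ is a large constant.

**Algorithm 1: ANCHOR.** If $Km\ge M$, recommend arbitrarily. Otherwise:

1. Order the users uniformly at random. For each power of two $n$ with $K^3n\le T$, set aside the next $Sm$ users as a team.
2. From round 1, team $n$ runs Learn$(n)$. It obtains a subspace $\Phi_n\subseteq\mathbb R^N$ by round $K^3n$.
3. In rounds $(K^3n,2K^3n]$, each user outside the teams runs Recommend$(\Phi_n,\nu)$ with $\nu=\sqrt{K^3n/(1+N/m)}$.

**Learning features.** Learn maintains a set $\mathcal A$ of anchors and a subspace $\mathcal W\subseteq\mathbb R^N$ of vectors supported on $\mathcal A$. Let $q_0$ be the power of two in $[n/N,2n/N)$. The *rates* are $q_0,2q_0,4q_0,\dots,1$.

**Algorithm 2: Learn$(n)$.** Start with $\mathcal A=\emptyset$ and $\mathcal W=\Phi=\{0\}$. Run $S$ stages. Each uses a fresh *pool* of $m$ team members, with mean matrix $X$ and noisy matrix $Y$.

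1. *Measure the users.* Query all anchors. Let $W$ be an orthonormal basis of $\mathcal W$. Let $O$ be an orthonormal basis of the column space of $YW$, and put $\Pi=OO^\top$.
2. *Sample items.* Draw a uniformly random rate $q$. Put each non-anchor in a set $F$ with probability $q$. Query each entry $(u,j)$ with $j\in F$ with probability $p=q_0/q$, and let $\chi_{uj}$ indicate this. All choices are independent. If some user would get more than $Kn$ of these queries, skip the stage. For $j\in F$, compute
$$\hat g_{ji}=\frac1{p\sqrt m}\sum_u\chi_{uj}O_{ui}\mathbf 1\{|O_{ui}|\le\sqrt p\}Y_{uj},\qquad \hat R_j=\frac1{pm}\sum_u\chi_{uj}Y_{uj}^2-\|\hat g_j\|^2.$$
Let $\hat G$ be the matrix with rows $\hat g_j$.
3. *Record features.* Add to $\Phi$ the columns of $\hat G$ and the top $r$ right singular vectors of the anchor submatrix $Y_{\mathcal A}$. Vectors are extended by zeros.
4. *Amplify.* Repeat $\lceil qn\rceil$ times: remove from $(\hat g_j)_{j\in F}$ a maximum-volume basis of the remaining vectors. Let $J$ be the set of removed items. Add the top $r$ left singular vectors of $\hat G_J$ to $\mathcal W$.
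5. *Seed.* If $q>q_0$, add to $\mathcal W$ the coordinate vector $e_j$, $j\in F$, with largest $\hat R_j$. If $q=q_0$, add for each power of two $k\le n$ a $k$-sparse unit vector $w$ on $F$ maximizing $\|(I-\Pi)Yw\|$.
6. Add the supports of the new vectors of $\mathcal W$ to $\mathcal A$.

A stage adds at most $3r\ell$ vectors to $\mathcal W$ and at most $(K+2)n$ anchors. Hence $\dim\mathcal W\le K-1$, $|\mathcal A|\le K^2n$ and $\dim\Phi\le K^2$. All stages fit in $K^3n$ rounds.

**Using features.** Let $\phi_j$ be row $j$ of a matrix whose columns are an orthonormal basis of $\Phi$.

**Algorithm 3: Recommend$(\Phi,\nu)$.** From the user's observations in this call, maintain $V=I/N+\sum\phi\phi^\top$ and the corresponding ridge estimate $\hat\theta$. If an unblocked item has $\phi_j^\top V^{-1}\phi_j>1$, recommend it. Otherwise, sample from a distribution $\mu$ on the unblocked items that maximizes

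$$\langle\hat\theta,\mathbb E_\mu\phi\rangle+\nu^{-1}\log\det\mathbb E_\mu\phi\phi^\top.$$

The determinant is taken on the span of the unblocked features.

**Running Time.** Steps 4 and 5 of Learn use exhaustive search, so Theorem 2 is a statistical guarantee only.

**Proof Sketch of Theorem 2.** If the current measurements explain the pool well, rate $q=1$ yields accurate features. Otherwise some direction in the row space of $P$ is unexplained. At a suitable rate, Step 4 or Step 5 then doubles the information that $\mathcal W$ holds about some direction. This can happen only $O(r\ell)$ times. Exchangeability transfers the features from the pool to the other users.

## 5 Conclusion and Future Work

Low rank alone does not give the regret that is available for clusters under blocking. For $M=N$, logarithmic rank and logarithmic budget, the worst-case exponent of $T$ lies in $[1/2+c,\,2/3]$. It remains open to determine this exponent, to decide whether constant rank permits $\sqrt T$ regret, and to attain Theorem 2 efficiently.

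## References

1. D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
2. N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. STOC, 2012.
3. K. Ariu, N. Ryu, S.-Y. Yun and A. Proutière. Regret in online recommendation systems. NeurIPS, 2020.
4. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
5. D. Baby and S. Pal. Online matrix completion: a collaborative approach with hott items. arXiv:2408.05843.
6. Q. Berthet and P. Rigollet. Optimal detection of sparse principal components in high dimension. Annals of Statistics, 2013.
7. G. Bresler, G. Chen and D. Shah. A latent source model for online collaborative filtering. NeurIPS, 2014.
8. E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. STOC, 2002.
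9. D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
10. P. Jain and S. Pal. Online low rank matrix completion. arXiv:2209.03997.
11. Y. Jedra, W. Réveillard, S. Stojanovic and A. Proutière. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.
12. M. Karzand and G. Bresler. Optimal sequential recommendations: exploiting user and item structure. arXiv:2504.19476.
13. A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619.
14. C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore and C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.
15. C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258.
16. S. Pal, A. S. Suggala, K. Shanmugam and P. Jain. Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040.
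17. S. Pal, A. S. Suggala, K. Shanmugam and P. Jain. Blocked collaborative bandits: online collaborative filtering with per-item budget constraints. arXiv:2311.03376.
18. I. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. Colloq. Math. Soc. János Bolyai 18, 1978.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

---

**Limitations.** Theorem 1 is asymptotic, and its constant $c$ is extremely small. Theorem 2 uses the fact that all entries have the same noise variance. Notation introduced in each appendix is local to it.

## A Proof of Lower Bound (Theorem 1)

### A.1 Construction

Fix $\delta=10^{-3}$, $C_0=16/\delta$ and $D=2^{C_0+10}$. Put $G=H^\delta$, $\ell=\log T$ and $k=\lfloor(r-2)/(2D)\rfloor$. With suitable constants in the theorem, $k\ge1$, $2^{Dk}\le G$, $\ell\le G$, and $H$ is as large as we need. The notation $o(1)$ refers to $H\to\infty$, uniformly in the other parameters.

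Let $L$ be the largest power of two with $L^k\le G$. Then $L\ge2^D$ and $L^k\ge\sqrt G$. Define

$$M_0=\lceil H^{1.9}\rceil,\qquad M=N=(DL)^kM_0\le G^2M_0\le H^2,$$

$$\varepsilon=2^{-(D-1)k},\qquad\rho=\frac{8H}{\varepsilon D^kM_0},\qquad\Delta=\frac{c_14^k}{\sqrt T\,\ell^{5/4}},$$

where $c_1$ is a small constant. Note that $4H^{-0.9}\le\rho\le8GH^{-0.9}$.

**The known part.** A *symbol* is a triple $(i,d,x)\in[k]\times[D]\times[L]$, and $(i,d)$ is its *position*. Each item $j$ gets an independent uniform *word* $J_j:[k]\times[D]\to[L]$. It *holds* the $Dk$ symbols $(i,d,J_j(i,d))$. We reveal the words to the algorithm.

A *block* is a choice of one symbol $(i,d_i,x_i)$ for each $i\in[k]$. Each of the $(DL)^k$ blocks has $M_0$ users. An item is *adjacent* to a block if it holds all $k$ of the block's symbols. For a user $u$ in this block, put

$$P^0_{uj}=-\frac1{2kL^2}\sum_{i=1}^k\big(J_j(i,d_i)-x_i\big)^2.$$

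This is zero for adjacent items and lies in $[-1/2,-G^{-3}]$ otherwise. We call a play *free* in the first case and *costly* in the second. Every row of $P^0$ is a linear combination of the functions $1$, $J_j(i,d)$ and $J_j(i,d)^2$ of $j$. So $P^0$ has rank at most $2Dk+1$.

**The hidden part.** At each position, independently, *mark* a uniformly random half of the $L$ symbols.

- A block and its users are *active* if all the block's symbols are marked. Exactly a $2^{-k}$ fraction of the users are active.
- An item is *eligible* if, for each $i$, it holds exactly one marked symbol with first coordinate $i$.

An eligible item is adjacent to exactly one active block. An item adjacent to an active block is eligible exactly when its other $(D-1)k$ symbols are unmarked.

Give active users independent uniform signs $b_u$, and put $b_u=0$ for other users. For eligible items, independently, let $y_j$ be $1$ or $-1$ with probability $\rho/2$ each, and $0$ otherwise. Put $y_j=0$ for other items. The items in $V=\{j:y_j\ne0\}$ are *heavy*. The hard matrix is

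$$P=P^0+\Delta\,by^\top.$$

Its entries lie in $[-1,1]$ and its rank is at most $2Dk+2\le r$.

**Lemma 1.** Let $t=\lceil3\log_2(H)/k\rceil$. With probability $1-o(1)$:

(a) every block is adjacent to at least $H$ items;

(b) any $t'\le t$ items together hold at least $t'(D-C_0)k$ distinct symbols;

(c) every active block is adjacent to at least $H$ heavy items of each sign.

*Proof.* The count in (a) is binomial with mean $D^kM_0$. Given the marks, each count in (c) is binomial with mean $NL^{-k}\varepsilon\rho/2=4H$. Chernoff bounds and a union bound over at most $G^2$ blocks give (a) and (c).

For (b), note that $t\le3(\log_2L+1)/\delta+1\le\sqrt L$. Expose the symbols of $t'$ fixed items one at a time. Each repeats an earlier symbol with conditional probability at most $L^{-1/2}$. So the probability of at least $C_0t'k$ repeats is at most

$$2^{t'Dk}L^{-C_0t'k/2}\le H^{(\delta-4)t'}.$$

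Sum over the at most $H^{2t'}$ sets of items and over $t'\ge1$. ∎

Fix words satisfying (a) and (b). We may assume that the algorithm has regret at most $2^k\sqrt T$ on $P^0$, since otherwise $P^0$ proves the theorem.

### A.2 Eligible items cannot be guessed

List the $MT$ plays in chronological order, breaking ties by user, and call them *steps*. The history includes the algorithm's random seed. Let $n_{uj}\le B$ count the plays of $(u,j)$ so far. Put

$$A=G^5M\sqrt T,\qquad\bar n=2^{(C_0+2)k}\varepsilon T.$$

Let $\tau$ be the first step at which the total number of costly plays reaches $A$, or some active user's number of free plays of eligible items reaches $\bar n$. Set $\tau=\infty$ if there is no such step. Up to step $\tau$, these counts are at most $2A$ and $2\bar n$.

Let $\mathbb P_0$ be the law of the history under $P^0$.

**Lemma 2.** Averaged over the marks, $\mathbb P_0(\tau<\infty)=o(1)$.

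*Proof.* By (a), the optimal reward under $P^0$ is zero. So the expected number of costly plays is at most $G^3M2^k\sqrt T\le A/G$. Markov's inequality handles the first condition.

Under $\mathbb P_0$, the history is independent of the marks. Fix the history and a user $u$. Let $X$ be the sum of $n_{uj}$ over adjacent items whose other $(D-1)k$ symbols are unmarked.

Any $z$ distinct symbols are all unmarked with probability at most $2^{-z}$. By (b), any $t'\le t$ distinct adjacent items therefore all satisfy the condition with probability at most $(2^{C_0k}\varepsilon)^{t'}$. Expand $X^t$ one factor at a time. Each factor selects a new item, with total weight at most $T$, or an earlier item, with total weight at most $tB$. Since $tB\le\varepsilon T$,

$$\mathbb EX^t\le(2^{C_0k}\varepsilon T+tB)^t\le(2^{-k}\bar n)^t.$$

Thus $X\ge\bar n$ has probability at most $2^{-kt}\le H^{-3}$. There are at most $H^2$ users. ∎

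### A.3 Deleting heavy items

In Lemmas 3–5, the marks are also fixed. Then $s_*=\min(\tau,MT)$ is a stopping time of the history.

Let $\mathbb P_y$ be the law of the history given $y$, with $b$ averaged out. Let $\pi$ be the prior of $y$, and let $\mathbb P$ be the joint law. Write $Y$ for an observed reward minus the corresponding entry of $P^0$.

For an active user $u$, let $h_u$ count its plays of heavy items, and let $S_u$ be the sum of $y_jY$ over those plays. For $I\subseteq V$, define $h_u^I$ and $S_u^I$ using only items in $I$. Sums and products over $u$ below range over active users. At each step, the likelihood ratio of $\mathbb P_y$ to $\mathbb P_0$ is

$$\Lambda_y=\prod_u\cosh(\Delta S_u)\,e^{-\Delta^2h_u/2}.$$

Let $y\setminus I$ be $y$ with the entries in $I$ set to zero. Define the *load* of $I$ by

$$W_I=\Delta^4\sum_uh_u^Ih_u.$$

The load is additive over the items of $I$.

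**Lemma 3.** There is an absolute constant $c_0>0$ such that, for every $y$, the following holds with $\mathbb P_y$-probability $1-o(1)$. At every step and for every $I\subseteq V$,

$$\max_uh_u\le\Delta^{-2}\ \text{ and }\ |I|^2\ell^2W_I\le c_0\quad\Longrightarrow\quad\Lambda_y\le e\,\Lambda_{y\setminus I}.\tag{2}$$

*Proof.* If $W_I=0$, the two likelihoods are equal. Otherwise $W_I\ge\Delta^4$, so we need only consider nonempty sets with $|I|\ell\Delta^2\le\sqrt{c_0}$. Fix one, and put

$$\alpha=20|I|\ell,\qquad\beta=\alpha+1,\qquad Z=\Lambda_y/\Lambda_{y\setminus I}.$$

For small $c_0$ we have $\beta\Delta^2\le1/2$.

The ratio $Z$ changes only when an active user $u$ plays a heavy item $j$. Write $X=y_jY$ for the new observation and $e^{f(X)}$ for the factor by which $Z$ changes. Given the past, $\mathbb E_ye^{\alpha f}=\mathbb E_{y\setminus I}e^{\beta f}$. Let $x=\Delta S_u$ and $x'=\Delta(S_u-S_u^I)$, evaluated before the step.

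*Case $j\in I$.* Under $\mathbb P_{y\setminus I}$, the variable $X$ is standard normal. Since $(\log\cosh)''\le1$,

$$f(X)=\log\frac{\cosh(x+\Delta X)}{\cosh x}-\frac{\Delta^2}2\le\Delta X\tanh x+\frac{\Delta^2(X^2-1)}2.$$

A Gaussian integral gives

$$\mathbb E_{y\setminus I}e^{\beta f}\le\frac{e^{-\beta\Delta^2/2}}{\sqrt{1-\beta\Delta^2}}\exp\frac{\beta^2\Delta^2x^2}{2(1-\beta\Delta^2)}\le e^{\beta^2v},\qquad v=\Delta^4(1+S_u^2).$$

*Case $j\in V\setminus I$.* Now $f(X)=\log\cosh(x+\Delta X)-\log\cosh(x'+\Delta X)$ plus a constant. It is Lipschitz with constant $\Delta|x-x'|$. Under $\mathbb P_{y\setminus I}$ we have $\mathbb Ee^f=1$, so $\mathbb Ef\le0$. Also, $X$ is a standard normal plus an independent variable in $\{\pm\Delta\}$. Gaussian concentration and Hoeffding's lemma give

$$\mathbb E_{y\setminus I}e^{\beta f}\le e^{\beta^2v},\qquad v=\Delta^4(S_u^I)^2.$$

Hence $Z^\alpha\exp(-\beta^2\sum v)$ is a $\mathbb P_y$-supermartingale, where the sum runs over the steps so far. It ever exceeds $e^{\alpha/2}$ with probability at most $T^{-10|I|}$. Since $N\le T^2$, with probability $1-o(1)$ this happens for no $I$.

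It remains to bound $\sum v$. The signed noises on a user's successive heavy plays are i.i.d. standard normal, as are those on successive plays of one entry. These sequences have at most $2T^5$ initial partial sums. With probability $1-o(1)$, each such sum of length $i$ has magnitude at most $C\sqrt{i\ell}$. When $h_u\le\Delta^{-2}$, the drift satisfies $\Delta h_u^I\le\sqrt{h_u^I}$. Using Cauchy–Schwarz over $I$, we get

$$S_u^2\le C\ell h_u,\qquad(S_u^I)^2\le C\ell|I|h_u^I.$$

User $u$ has $h_u^I$ steps of the first kind and at most $h_u$ of the second. So $\sum v\le C\ell|I|W_I$. Under the hypothesis of (2), this gives $\beta^2\sum v\le\alpha/2$ for small $c_0$. Therefore $Z\le e$. ∎

Let $\bar\Lambda=\sum_y\pi(y)\Lambda_y$. For a fixed set $I$ of eligible items, independence of the prior gives

$$\sum_{y:\,I\subseteq V}\pi(y)\Lambda_{y\setminus I}\le\Big(\frac{\rho}{1-\rho}\Big)^{|I|}\bar\Lambda.$$

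By Bayes' rule, at any stopping time of the history,

$$\mathbb P\big(I\subseteq V,\ \Lambda_y\le e\Lambda_{y\setminus I}\ \big|\ \text{history}\big)\le3(2\rho)^{|I|}.\tag{3}$$

### A.4 Heavy items cannot be located

Put $m=\lceil10\ell\rceil$, and let $n_u$ count user $u$'s plays of eligible items. Let $\tau'$ be the first step at which one of the following occurs:

(i) $h_u>6\rho n_u+mB$ for some active user $u$;

(ii) some heavy item has received $M_0B$ costly plays.

**Lemma 4.** $\mathbb P(\tau'\le s_*)=o(1)$.

*Proof.* At every step up to and including $\min(\tau',s_*)$,

$$h_u\le6\rho n_u+2mB\le7\rho T\le\Delta^{-2}.\tag{4}$$

Moreover $n_u\le2\bar n+a_u$, where $a_u$ counts the costly plays of $u$ and $\sum_ua_u\le2A$.

A heavy item $j$ is adjacent to just one active block. By the budget constraint, it receives at most $M_0B$ free plays from active users. It has also received at most $M_0B$ costly plays. Using $n_{uj}\le B$ for the terms involving $a_u$, we obtain

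$$W_{\{j\}}=\Delta^4\sum_un_{uj}h_u\le\Delta^4\big(24M_0B\rho\bar n+4M_0mB^2+12\rho BA\big).$$

The first term in parentheses equals $192\cdot2^{-8k}T^2$. The other two are $O(GH^{-0.1}T^2)$ and $O(G^8T^{3/2})$, and both are $o(2^{-8k}T^2)$. Hence

$$W_{\{j\}}\le200c_1^4\ell^{-5}.\tag{5}$$

For small $c_1$, the hypothesis of (2) thus holds at these steps for every $I\subseteq V$ with $|I|\le m$. By Lemma 3, it suffices to bound the probability that $\tau'\le s_*$ and (2) holds.

*Stopping through (ii).* Apply (3) with $I=\{j\}$ at the step when $j$ reaches $M_0B$ costly plays. At most $2A/(M_0B)$ items do so by step $s_*$. The total probability is at most

$$\frac{12\rho A}{M_0B}=O(G^8H^{-0.4})=o(1).$$

*Stopping through (i).* Fix a step and a user with $n_u>0$. Give each ordered $m$-tuple of distinct eligible items the weight $\prod_j(n_{uj}/n_u)$. These weights depend only on the history and sum to at most 1. If (i) occurs, the tuples of heavy items have total weight at least

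$$\Big(\frac{h_u-mB}{n_u}\Big)^m\ge(6\rho)^m.$$

By (3), the expected weight of heavy tuples $I$ with $\Lambda_y\le e\Lambda_{y\setminus I}$ is at most $3(2\rho)^m$. Markov's inequality bounds the probability by $3^{1-m}$. There are at most $T^5$ choices of step and user, so the total is $o(1)$. ∎

**Lemma 5.** At step $s_*$, $\mathbb P(\bar\Lambda>100)\le0.03+o(1)$.

*Proof.* All quantities are evaluated at step $s_*$. Call $y$ *good* for the history if $\tau'>s_*$ and (2) holds. Draw $y'$ from the posterior, independently of $y$ given the history. By Lemmas 3 and 4, both are good with probability $1-o(1)$.

Let $V'$ be the support of $y'$ and put $I=V\cap V'$. By (2), (4) and (5), a good $y'$ satisfies $\Lambda_{y'}\le e\Lambda_{y'\setminus\{j\}}$ for all $j\in V'$. So (3) gives

$$\mathbb P(j\in V',\ y'\text{ good}\mid y,\text{history})\le6\rho.$$

Let $\mathcal E$ be the event that both are good, and compute loads with respect to $y$. By additivity and (4),

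$$\mathbb E\,|I|\mathbf 1_{\mathcal E}\le6\rho^2N=O(G^4H^{0.1}),\qquad\mathbb E\,W_I\mathbf 1_{\mathcal E}\le6\rho\,\Delta^4M(7\rho T)^2=O(G^6H^{-0.8}).$$

With probability $1-o(1)$, therefore, $|I|\le H^{0.2}$ and $W_I\le H^{-0.7}$. Then (2) gives $\Lambda_y\le e\Lambda_{y\setminus I}$.

For fixed $y,y'$, the vectors $y\setminus I$ and $y'$ have disjoint supports. At each step at most one of their likelihood ratios changes. So $\Lambda_{y\setminus I}\Lambda_{y'}$ is a $\mathbb P_0$-martingale with mean 1.

The joint law of $(y,y',\text{history})$ has density $\Lambda_y\Lambda_{y'}/\bar\Lambda$ with respect to $\pi\otimes\pi\otimes\mathbb P_0$. Consequently,

$$\mathbb P\big(\bar\Lambda>100,\ \Lambda_y\le e\Lambda_{y\setminus I}\big)\le\frac e{100}\sum_{y,y'}\pi(y)\pi(y')\,\mathbb E_0[\Lambda_{y\setminus I}\Lambda_{y'}]=\frac e{100}.\qquad∎$$

### A.5 Final regret analysis

Given the marks, the event $\{\tau<\infty\}$ is determined by the history at step $s_*$. Lemma 5 gives

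$$\mathbb P(\tau<\infty)\le100\,\mathbb P_0(\tau<\infty)+0.03+o(1).$$

Average over the marks and the words, and apply Lemmas 1, 2 and 4. With probability at least $1/2$, neither $\tau$ nor $\tau'$ occurs and property (c) holds.

On this event, each active user has optimal reward $T\Delta$. By (4), its total mean reward is at most $\Delta h_u\le7\rho T\Delta\le T\Delta/2$. The average regret over the random instance is therefore at least

$$\frac12\cdot2^{-k}\cdot\frac{T\Delta}2=\frac{c_12^k\sqrt T}{4\ell^{5/4}}.$$

Some instance attains this average. Since $k\ge r/(2D)-2$, Theorem 1 follows. ∎

## B Detailed Proof of Theorem 2

We use the notation of Section 4. The main step is the following guarantee for Learn.

**Proposition 6.** For a uniformly random user $u$ outside the teams,

$$\mathbb E\min_{x\in\Phi_n}\|P_u-x\|_{(n)}^2\le K^{14}(1+N/m).$$

Put $E=K^{12}(1+N/m)$. If $E\ge n$, the choice $x=0$ proves the proposition. In proving it, we may therefore assume $m\ge K^{12}N/n$.

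### B.1 Analysis of one stage

On the row space of $P$, define the positive definite form

$$\Gamma(x)=\|W^\top x\|^2+\|x\|^2/N^2.$$

It never decreases from one stage to the next.

- A stage *makes progress* if it at least doubles $\Gamma(x)$ for some nonzero $x$ in the row space.
- A stage *succeeds* if, after it, some matrix $\hat X$ with rows in $\Phi$ is such that the $n$ largest values of $\|X^j-\hat X^j\|^2/m$ sum to at most $KE$.

Condition on the earlier stages and on the current pool. Write

$$X/\sqrt m=\sum_iz_iv_i^\top,$$

with at most $r$ terms, where the $z_i$ are orthonormal and the vectors $W^\top v_i$ are pairwise orthogonal. This can be arranged by rotating an orthonormal basis of the column space of $X$. Each $v_i$ lies in the row space of $P$, and $\sum_iv_{ij}^2\le1$ for every $j$. Put

$$\gamma_i=\|W^\top v_i\|^2,\quad\tilde v_i=\frac{v_i}{\sqrt{1+\gamma_i}},\quad g_j=\frac{O^\top X^j}{\sqrt m},\quad R(w)=\frac{\|(I-\Pi)Xw\|^2}m.$$

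Let $Z$ have columns $z_i$, let $A$ have columns $W^\top v_i$, and let $\Xi=(Y-X)W$. Then

$$YW/\sqrt m=ZA^\top+\Xi/\sqrt m.$$

**Concentration.** Put $\zeta=K/\sqrt m$ and $\delta_q=K\sqrt{qN/(mn)}$. Our assumption on $m$ gives $\zeta^2\le K^{-10}q_0$ and $\delta_q\le1$. Given $q$, with probability at least $0.95$ the stage is not skipped and the following hold.

(E1) $\|\Xi^\top\Xi/m-\sigma^2I\|\le\zeta$, $\ \|Z^\top\Xi\|\le\zeta\sqrt m$, and $\|Y_{\mathcal A}-X_{\mathcal A}\|^2\le C(m+N)$.

(E2) For all $j\in F$, $\ \|\hat g_j-g_j\|\le\delta_q$ and $|\hat R_j-\sigma^2-R(e_j)|\le4\delta_q$.

(E3) If $q=q_0$, then for every $k\le n$ and every $k$-sparse unit vector $w$ on $F$,

$$\Big|\frac{\|(I-\Pi)Yw\|^2-\sigma^2\operatorname{tr}(I-\Pi)}m-R(w)\Big|\le\frac{R(w)}2+K\Big(\sqrt{\frac km}+\frac km\Big).$$

These follow from the standard inequalities in [19, Chapters 2, 4 and 6], as we now check. Each user's number of queries in Step 2 is binomial with mean below $2n$, so a Chernoff bound controls skipping. The bounds in (E1) are the usual covariance and operator norm bounds for sub-Gaussian matrices, with $\dim\mathcal W<K$.

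For (E2) and (E3), condition on $O$. It is independent of the noise outside the anchors. Truncation biases $\hat g_{ji}$ by at most $\sum_uO_{ui}^2/\sqrt{pm}=1/\sqrt{pm}$. Its summands have total variance $O(1/(pm))$ and magnitude at most $|Y_{uj}|/\sqrt{pm}$. Bernstein's inequality bounds all the errors by $C\ell/\sqrt{pm}$. The same bound holds for the sampled second moments. Now (E2) follows from $1/(pm)\le qN/(mn)$, $\|g_j\|\le1$ and $R(e_j)=\|X^j\|^2/m-\|g_j\|^2$.

For (E3), expand the square. The Hanson–Wright inequality and a net on each support bound the pure noise deviation by $C(\sqrt{k\ell/m}+k\ell/m)$. All vectors $(I-\Pi)Xw$ lie in one subspace of dimension at most $r$. So the cross term is at most $C\sqrt{R(w)(r+k\ell)/m}\le R(w)/2+C(r+k\ell)/m$.

**The residual.** By (E1), the Gram matrix of $[Z,\ \Xi/\sqrt m]$ has eigenvalues in $[1/2,3]$. With $\alpha_i=\langle v_i,w\rangle$, we have

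$$R(w)=\min_\beta\|Z(\alpha-A^\top\beta)-\Xi\beta/\sqrt m\|^2.$$

Also $\min_\beta(\|\alpha-A^\top\beta\|^2+\|\beta\|^2)=\sum_i\alpha_i^2/(1+\gamma_i)$. Therefore

$$\frac12\sum_i\langle\tilde v_i,w\rangle^2\le R(w)\le3\sum_i\langle\tilde v_i,w\rangle^2.\tag{6}$$

For $1\le h\le n$, define the *energy* of the pair $(i,h)$ as $h$ times the $h$-th largest value of $\tilde v_{ij}^2$ over non-anchors $j$. It is zero if there are fewer than $h$ non-anchors, and it is always at most $h$. Let $E_*$ be the largest energy.

For $h\ge K$, let $q(h)$ be the smallest rate that is at least $K/h$. Call $(i,h)$ *visible* if $h\ge K$ and $\gamma_i\ge q(h)$. The next three lemmas cover all cases.

**Lemma 7.** If $E_*\le E$, then given $q=1$, the stage succeeds with probability at least $1/2$.

*Proof.* Here $F$ contains all non-anchors. On these, take $\hat X^j=\sqrt m\,O\hat g_j$. Then $\|X^j-\hat X^j\|^2/m=R(e_j)+\|\hat g_j-g_j\|^2$. By (6) and (E2), any $n$ of these values sum to at most $3rE(1+\log n)+K^2N/m$.

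On the anchors, take the best rank-$r$ approximation of $Y_{\mathcal A}$. Its difference from $X_{\mathcal A}$ has rank at most $2r$ and norm at most $2\|Y_{\mathcal A}-X_{\mathcal A}\|$. So the anchors contribute at most $Cr(1+N/m)$. The rows of $\hat X$ lie in $\Phi$, and the total is at most $KE$. ∎

**Lemma 8 (Amplification).** Suppose that $E_*>E$ and some visible pair $(i,h)$ has energy at least $E_*/K^3$. Then for some rate $q$, the stage makes progress with probability at least $1/2$.

*Proof.* Let $q$ be the largest rate not exceeding $\gamma_i$. Then $qh\ge K$ and $q\le\min(1,\gamma_i)\le2q$.

*Choosing a direction.* Call an index $i'$ *strong* if $\gamma_{i'}\ge4\zeta^2$, and *weak* otherwise. The index $i$ is strong. Let $Z_1,A_1$ consist of the strong columns of $Z,A$. Put $\Theta=\operatorname{diag}(\gamma_{i'}^{-1/2})$ over the strong indices, and $\Xi_1=\Xi A_1\Theta/\sqrt m$. The columns of $A_1\Theta$ are orthonormal, so $\|\Xi_1\|\le2$ and $\|Z^\top\Xi_1\|\le\zeta$.

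Solve $(I+Z_1^\top\Xi_1\Theta)c=e_i$. Since $\zeta\|\Theta\|\le1/2$, we have $\|c\|\le2$. The identity $\Theta c=(I+\Theta Z_1^\top\Xi_1)^{-1}\Theta e_i$ also gives $\|\Theta c\|\le2/\sqrt{\gamma_i}$. The vector

$$f=(Z_1+\Xi_1\Theta)c=YWA_1\Theta^2c/\sqrt m$$

lies in the range of $O$. It satisfies $Z_1^\top f=e_i$ and $\|f\|\le2+4/\sqrt{\gamma_i}$. Hence

$$x:=X^\top f/\sqrt m=v_i+\sum_{i'\text{ weak}}a_{i'}v_{i'},\qquad\|a\|\le2\zeta/\sqrt{\gamma_i}\le2K^{-5}.$$

It follows that $\Gamma(x)\le2\gamma_i+2/N\le4\gamma_i$. Moreover $x_j=\langle g_j,\omega\rangle$, where $\omega=O^\top f$.

*The direction is large on $F$.* For each weak index, discard its $\lceil h/(2r)\rceil-1$ non-anchors of largest magnitude. Fewer than $h/2$ items are discarded in all. On the other non-anchors, $v_{i'j}^2\le4rE_*/h$ for all weak $i'$, so

$$|x_j-v_{ij}|\le4rK^{-5}\sqrt{E_*/h}.$$

At least $h/2$ non-anchors therefore have $x_j^2\ge(1+\gamma_i)E/(4K^3h)$. With probability at least $0.99$, the set $F$ contains at least $qh/4$ of them. Put $k=\lceil qn\rceil\le2qn$. Since $q(1+\gamma_i)\ge\gamma_i/2$,

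$$\|x_F\|_{(k)}^2\ge\gamma_iE/(32K^3).\tag{7}$$

*Step 4 captures the direction.* By Cramer's rule, each $\hat g_j$ with $j\in F\setminus J$ is a combination of each removed basis with coefficients in $[-1,1]$. Apply Cauchy–Schwarz to each of the $k$ bases and sum. This gives $k\langle\hat g_j,\omega\rangle^2\le(K-1)\|\hat G_J\omega\|^2$, and so

$$\|\hat G\omega\|_{(k)}^2\le K\|\hat G_J\omega\|^2.$$

Let $\Pi'$ project onto the vectors added in Step 4. The matrix with rows $(g_j)_{j\in J}$ has rank at most $r$ and is within $\eta=\sqrt{Kk}\,\delta_q$ of $\hat G_J$. Thus $\|(I-\Pi')\hat G_J\|\le\eta$, and

$$\|\Pi'x\|\ge\|\hat G_J\omega\|-2\eta\|\omega\|\ge K^{-1/2}\|x_F\|_{(k)}-3\eta\|\omega\|.$$

Since $q\le\min(1,\gamma_i)$,

$$\eta^2\|\omega\|^2\le2K^3\frac Nm\big(2q+4q/\sqrt{\gamma_i}\big)^2\le72K^3\gamma_i\frac Nm.$$

Together with (7) and the definition of $E$, this gives $\|\Pi'x\|^2\ge8\gamma_i\ge2\Gamma(x)$. ∎

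**Lemma 9 (Seeding).** Suppose that $E_*>E$ and every visible pair has energy below $E_*/K^3$. Then for some rate $q$, the stage makes progress with probability at least $1/2$.

*Proof.* Let $(i,h)$ have energy $E_*$. Then $h\ge E_*>K$, and we take $q=q(h)$. With probability at least $0.99$, the set $F$ contains at least $qh/2$ items with $\tilde v_{ij}^2\ge E_*/h$. We first show that Step 5 adds a unit vector $w$, with at most $qn$ nonzero entries, such that

$$R(w)\ge qE_*/(8K).\tag{8}$$

If $q>q_0$, then $q<2K/h$. By (6), some $j\in F$ has $R(e_j)\ge qE_*/(4K)$. Since $qn\ge1$, we have $\delta_q\le Kq\sqrt{N/m}\le qE/K^{11}$. So (E2) gives (8).

If $q=q_0$, choose a power of two $k\in(qh/4,qh/2]$. The normalized restriction of $\tilde v_i$ to $k$ of these items has $R\ge qE_*/8$. Since $k/m\le q^2N/m$, the last term of (E3) is at most $2qE/K^{11}$. So the maximizer for this $k$ satisfies (8).

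By (6) and (8),

$$\sum_{i'}\langle\tilde v_{i'},w\rangle^2\ge qE_*/(24K).\tag{9}$$

Call $i'$ *large* if $\gamma_{i'}\ge2K^2q$. We show that large indices contribute little to (9).

For large $i'$ and $1/(Kq)\le h'\le n$, the energy of $(i',h')$ is at most $E_*/K^3$. Indeed, if $h'\ge K$, the pair is visible because $q(h')\le\max(q_0,2K/h')\le2K^2q$. If $h'<K$, its energy is below $K$.

For each large $i'$, rank the non-anchors by decreasing $|\tilde v_{i'j}|$. With probability at least $1-r/K$, the set $F$ contains no item of rank less than $1/(Kq)$ in any of these rankings. In that case, Cauchy–Schwarz gives

$$\langle\tilde v_{i'},w\rangle^2\le\frac{E_*}{K^3}\Big(q+\sum_{h'\le n}\frac{\mathbf 1\{\text{the item of rank }h'\text{ is in }F\}}{h'}\Big).$$

The term $q$ accounts for the at most $qn$ items in the support of $w$ whose rank exceeds $n$. Summed over large $i'$, the expression in parentheses has expectation at most $3r\ell q$. With probability at least $3/4$ it is at most $12r\ell q$, and then the large indices contribute at most $qE_*/(48K)$.

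By (9), some index $i'$ that is not large then has

$$\langle v_{i'},w\rangle^2\ge qE_*/(48Kr)\ge K^{10}q.$$

Before the stage, $\Gamma(v_{i'})\le2K^2q+1/N\le3K^2q$. So the stage makes progress. The failure probabilities sum to less than $1/2$. ∎

### B.2 Proof of Proposition 6

There are at most $2\ell$ rates. By Lemmas 7–9, each stage succeeds or makes progress with conditional probability at least $1/(4\ell)$.

Progress at least doubles the determinant of $\Gamma$. The eigenvalues of $\Gamma$ lie in $[N^{-2},1+N^{-2}]$, so progress occurs at most $r\log_2(1+N^2)\le3r\ell$ times. By a Chernoff bound, some stage succeeds with probability at least $1-1/N$.

For stage $s$, append the row $P_u$ to the pool's matrix $X$, and let $\lambda_s$ be the leverage score of that row. The $m+1$ scores sum to at most $r$ and the rows are exchangeable. Hence $\mathbb E\lambda_s\le r/(m+1)$.

Suppose stage $s$ succeeds. If $\lambda_s\le1/2$, then $P_u=X^\top\alpha$ for some $\alpha$ with $\|\alpha\|^2=\lambda_s/(1-\lambda_s)\le2\lambda_s$. Taking $x=\hat X^\top\alpha\in\Phi_n$ and applying Cauchy–Schwarz in each coordinate gives

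$$\|P_u-x\|_{(n)}^2\le2\lambda_smKE.$$

If $\lambda_s>1/2$, the same bound holds with $x=0$, because $n\le mE$. Bound $\lambda_s$ by the sum of the scores over all stages. The expected error is then at most $2rSKE+n/N\le K^2E$. ∎

### B.3 Final regret analysis

The next lemma adapts the argument of [9].

**Lemma 10.** Suppose a user's mean rewards are $x_j=\langle\theta,\phi_j\rangle+\epsilon_j$, where $\dim\Phi=d$ and $\|\epsilon\|_{(t)}^2\le U$. Run Recommend$(\Phi,\nu)$ for at most $t\le N$ rounds, playing items $j_s$. Let $j_s^*$ be distinct items, possibly chosen in hindsight, with $j_s^*$ unblocked at round $s$. Then

$$\mathbb E\sum_s(x_{j_s^*}-x_{j_s})\le\frac{t(d+1)}\nu+2\sqrt{tU}+C\nu U+C(1+\nu)(d\ell+1).$$

*Proof.* In round $s$, put $w_s=\phi_{j_s}^\top V^{-1}\phi_{j_s}$ and $a_s=\langle\hat\theta-\theta,\phi_{j_s}\rangle$. The growth of $\det V$ gives $\sum_s\log(1+w_s)\le Cd\ell$. So at most $Cd\ell$ rounds have $w_s>1$, and each costs at most 2.

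In the other rounds, let $\Sigma=\mathbb E_\mu\phi\phi^\top$. Optimality of $\mu$ gives, for every unblocked $j$,

$$\langle\hat\theta,\phi_j-\mathbb E_\mu\phi\rangle+\nu^{-1}\phi_j^\top\Sigma^{-1}\phi_j\le d/\nu.$$

By Cauchy–Schwarz and the AM–GM inequality,

$$\langle\theta-\hat\theta,\phi_j\rangle\le\frac{\phi_j^\top\Sigma^{-1}\phi_j}\nu+\frac\nu4\mathbb E_\mu a_s^2,\qquad\mathbb E_\mu a_s\le\frac1\nu+\frac\nu4\mathbb E_\mu a_s^2.$$

Adding the three inequalities gives

$$\max_{j\text{ unblocked}}\langle\theta,\phi_j-\mathbb E_\mu\phi\rangle\le\frac{d+1}\nu+\frac\nu2\mathbb E_\mu a_s^2.\tag{10}$$

Let $\eta_s$ be the observation minus $\langle\theta,\phi_{j_s}\rangle$. By the Sherman–Morrison formula, round $s$ changes $(\hat\theta-\theta)^\top V(\hat\theta-\theta)$ by

$$\eta_s^2-\frac{(\eta_s-a_s)^2}{1+w_s}.$$

This nonnegative quadratic form starts at $\|\theta\|^2/N\le2+2U$. Now $\eta_s$ is $\epsilon_{j_s}$ plus fresh noise, and $\sum_s\epsilon_{j_s}^2\le U$ because the items are distinct. Taking expectations,

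$$\mathbb E\sum_s\frac{(\epsilon_{j_s}-a_s)^2}{1+w_s}\le2+3U+\sigma^2\,\mathbb E\sum_s\frac{w_s}{1+w_s}.$$

Hence $\mathbb E\sum_{s:\,w_s\le1}a_s^2\le C(1+U+d\ell)$. Sum (10) over these rounds. The errors $\epsilon_{j_s^*}$ and $\epsilon_{j_s}$ add at most $2\sqrt{tU}$. ∎

Fix a user outside the teams. At the end of the $T$ rounds, match its played non-golden items bijectively with its unplayed golden items. Let $j_s^*$ be the partner of $j_s$, or $j_s$ itself if it is golden. These items are distinct, $j_s^*$ is unblocked at round $s$, and the user's regret is $\sum_s(P_{uj_s^*}-P_{uj_s})$.

Apply Lemma 10 to the call that uses $\Phi_n$, with $t=K^3n$ and $d\le K^2$. The user's noise is independent of $\Phi_n$. Since $\|\cdot\|_{(t)}^2\le K^3\|\cdot\|_{(n)}^2$, Proposition 6 lets us choose $U$ with $\mathbb EU\le K^{17}(1+N/m)$. With our choice of $\nu$, this call costs at most $K^C\sqrt{t(1+N/m)}$ on average over users.

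The values of $t$ double from call to call, and the first $K^3$ rounds cost at most $2K^3$. The teams contain at most $Km$ users, each with regret at most $2T$. Therefore

$$\mathsf{Reg}(T)\le K^C\Big(\frac{mT}M+\sqrt{T(1+N/m)}\Big).$$

This bound also holds trivially when $Km\ge M$. Since $N\ge T$, we have $(M^2N/T)^{1/3}\le m\le2(M^2N/T)^{1/3}$. So the right side is at most $K^C(\sqrt T+(T^2N/M)^{1/3})$. Replacing the number of copies $N$ by $NB$ proves Theorem 2. ∎
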